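\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem*{standing}{Standing condition (S)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Gaussian mixture universality in generalized linear models:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a generalized linear model, with a possibly non-convex loss, fitted to $n$ independent samples from a mixture distribution on $\R^p$. Dandi, Stephan, Krzakala, Loureiro and Zdeborov\'a showed that if the one-dimensional projections of each cluster are asymptotically Gaussian, then the free energy and the training error are asymptotically those of a Gaussian mixture. Their argument adapts the interpolation method of Montanari and Saeed. We give a short, self-contained proof that takes no derivative in the data. Adding a sample multiplies the partition function by a factor $W\in(0,1]$. The moments of $W$ are universal, and Jensen's inequality bounds $\E[1/W]$. These two facts and the power series of the logarithm give the theorem, with convergence in $L^1$. We also recover the universality of joint statistics of minimizers and Gibbs samples.
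\end{abstract}

\section{Introduction}

Many exact results on high-dimensional classification are derived for Gaussian mixtures. The theorem of Dandi et al.\ \cite{DSKLZ} transfers them to any mixture whose clusters satisfy a central limit theorem (CLT) along the directions available to the learner. The difficulty is that the CLT concerns a fixed direction, whereas a trained parameter depends on all the data.

The proof in \cite{DSKLZ} describes the changes to be made to the proof of Montanari and Saeed \cite{MS} for a single Gaussian. That proof moves continuously from the data to their Gaussian counterpart and differentiates the free energy along the way. The derivative is a ratio of Gibbs averages with an unbounded numerator, and the work lies in showing that its expectation vanishes. We observe that the effect of inserting a whole sample is simpler than this derivative. It is the logarithm of a single Gibbs average of a function with values in $(0,1]$.

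The \textbf{main contributions} of this note are the following.
\begin{itemize}
\item We prove the universality of the free energy and of the training error \cite[Theorem 1 and Corollary 2]{DSKLZ} in about two pages, from textbook facts only. There is no interpolation path, no smoothing and no Gaussian identity.
\item The same argument gives convergence in $L^1$, through an explicit bound in terms of finite-dimensional projections of one sample.
\item We deduce the results on joint minimization and sampling \cite[Proposition 3 and Theorem 4]{DSKLZ}, without assuming that the statistic takes the same value at all minimizers.
\end{itemize}

\paragraph{Related work ---}
The closest work is \cite{MS}, from which we keep four ideas: the soft minimum over a net, the leave-one-out Gibbs measure, the use of polynomials to reduce to finitely many replicas, and the passage from one projection to several. Its June 2026 version still follows the continuous path, which its Section 1.3 prefers to an exchange of samples. The method is also the basis of \cite{BM}, and the resulting theorem is an input to \cite{MRSS}.

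Exchanging independent variables one at a time is Lindeberg's method \cite{Lin,Cha}. Hu and Lu \cite{HL} exchange whole samples in strongly convex problems, and Koehler and Sohn \cite{KS} do so for constrained least squares. Both control the displacement of the minimizer, which we never need. Nakajima and Sun \cite{NS} prove universality for the Ising perceptron with independent entries by studying one added constraint at a time, and we claim no priority for that scheme. Expanding the cost of one constraint by the series of $\log(1-u)$ is standard for diluted spin glasses \cite{FL,PT}; see also \cite{SV} for continuity of the free energy in the law of the couplings. What this note adds is that these devices, together with one inverse moment bound, replace the entire interpolation argument.

\section{Setting and motivation}

We use the model of \cite{DSKLZ}. The samples are independent. Sample $i$ has a cluster $c_i$ in a finite set $\cC$, drawn with probabilities $(\rho_c)$, and a feature vector $x_i\in\R^p$ with conditional law $P_{c_i}$. Write $\mu_c$ and $\Sigma_c$ for the mean and covariance of $P_c$. In the \emph{equivalent Gaussian mixture}, the feature vector $g_i$ has conditional law $\cN(\mu_{c_i},\Sigma_{c_i})$ instead. We call the two data sets $X$ and $G$, and write $Z$, with features $z_i$, for either one. The labels and the empirical risk are
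\begin{equation}\label{eq:risk}
y_i=\eta(\Theta_\star^\top z_i,\varepsilon_i,c_i),\qquad
\hR_n(\Theta;Z)=\frac1n\sum_{i=1}^n\ell(\Theta^\top z_i,y_i)+r(\Theta),
\end{equation}
where $\Theta$ ranges over a set $\cS_p\subset\R^{p\times k}$, and the noise variables $\varepsilon_i$ are i.i.d.\ and independent of the features and clusters. Two tasks are of interest.
\begin{enumerate}
\item \emph{Minimization}, whose value is the training error $\hR_n^\star(Z)=\min_{\Theta\in\cS_p}\hR_n(\Theta;Z)$.
\item \emph{Sampling} from the Gibbs measure proportional to $e^{-\beta n\hR_n(\Theta;Z)}\dd\pi_p(\Theta)$, where $\beta>0$ and the prior $\pi_p$ is a deterministic Borel probability measure on $\cS_p$. Its free energy is\footnote{The display in \cite[Theorem 1]{DSKLZ} omits the normalized logarithm, which is present where that theorem is applied. Appendix~\ref{app:examples} shows that it is needed.}
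\begin{equation}\label{eq:free}
f_{\beta,n}(Z)=-\frac1{\beta n}\log\int e^{-\beta n\hR_n(\Theta;Z)}\dd\pi_p(\Theta).
\end{equation}
\end{enumerate}
All limits are taken as $n,p\to\infty$ with $n/p\to\alpha\in(0,\infty)$, while $k$, $\cC$, $\ell$, $\eta$ and $\beta$ stay fixed.

\section{Main results}

Assumptions and results are numbered as in \cite{DSKLZ}. Below, $\kappa$ is a constant independent of $p$, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

\begin{assump}[Loss and regularization]\label{a:loss}
The loss $\ell$ is Lipschitz and $\ell\ge0$. On each ball centered at the origin, $r$ is Lipschitz with a constant that depends only on the radius.
\end{assump}

\begin{assump}[Boundedness and concentration]\label{a:conc}
The set $\cS_p$ is compact, and $\cS_p\subseteq\cK_p^k$ for a set $\cK_p\subseteq\R^p$. For all $c\in\cC$ and all $\theta\in\cK_p$ with $\|\theta\|\le1$, with $x\sim P_c$,
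\[
\|\theta^\top x\|_{\psi_2}\le\kappa,\qquad\|\Sigma_c^{1/2}\theta\|\le\kappa,\qquad\|\mu_c\|\le\kappa.
\]
\end{assump}

\begin{assump}[Labels]\label{a:labels}
Each $\eta(\cdot,\cdot,c)$ is Lipschitz, $\Theta_\star\in\cS_p$, and $\|\varepsilon_i\|_{\psi_2}\le\kappa$.
\end{assump}

\begin{assump}[Conditional one-dimensional CLT]\label{a:clt}
For every $c\in\cC$ and every Lipschitz $\varphi:\R\to\R$, with $x\sim P_c$ and $g\sim\cN(\mu_c,\Sigma_c)$,
\[
\sup_{\theta\in\cK_p}\big|\E\varphi(\theta^\top x)-\E\varphi(\theta^\top g)\big|\longrightarrow0.
\]
\end{assump}

One convention is left implicit in \cite{DSKLZ}. The theorem of \cite{MS} on which it builds takes the CLT on a symmetric convex set, and takes constraint sets of bounded radius (Definition 1 and Assumption 2 there). We use the following weaker form throughout.

\begin{standing}
The set $\cK_p$ is convex and contains the origin. The columns of the matrices in $\cS_p$ have norm at most a constant $R\ge1$.
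\end{standing}

This condition is part of the meaning of the theorem: if any of its three clauses is deleted, Theorem~\ref{thm:free} and Corollary~\ref{cor:train} are false (Appendix~\ref{app:examples}). Neither $\cS_p$, $\ell$ nor $r$ has to be convex.

\subsection{Universality of Mixture Models}

The following statements hold for any coupling of $X$ and $G$.

\begin{theorem}[Universality of the free energy]\label{thm:free}
Under Assumptions \ref{a:loss}--\ref{a:clt}, for every $\beta>0$ and every sequence of priors $\pi_p$,
\[
\E\big|f_{\beta,n}(X)-f_{\beta,n}(G)\big|\longrightarrow0.
\]
Hence $\E\Phi(f_{\beta,n}(X))-\E\Phi(f_{\beta,n}(G))\to0$ for every Lipschitz $\Phi:\R\to\R$.
\end{theorem}

\begin{corollary}[Universality of the training error]\label{cor:train}
Under the same assumptions,
\[
\E\big|\hR_n^\star(X)-\hR_n^\star(G)\big|\longrightarrow0.
\]
Hence $\E\Phi(\hR_n^\star(X))-\E\Phi(\hR_n^\star(G))\to0$ for every Lipschitz $\Phi$. If either training error converges in probability to a constant, the other converges to the same constant.
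\end{corollary}

\paragraph{Proof sketch and remarks ---}
Complete proofs are in Appendix~\ref{app:proofs}. Sample $i$ contributes $-\log W$ to $\beta nf_{\beta,n}$, where $W$ is the average of $e^{-\beta\ell(\Theta^\top z_i,y_i)}$ under the Gibbs measure of the \emph{other} samples.
\begin{enumerate}
\item The $j$-th term of $-\log W=\sum_{j\ge1}(1-W)^j/j$ is an average over $j$ parameters independent of $z_i$. The CLT for fixed directions therefore applies to it.
\item Jensen's inequality gives $\E[1/W]\le C$, so the terms beyond the $N$-th contribute at most $C/N$. Thus exchanging $x_i$ for $g_i$ changes $\E f_{\beta,n}$ by $o(1/n)$.
\item The same bound on $\E[1/W]$ shows that $f_{\beta,n}$ has variance $O(1/n)$.
\end{enumerate}
The mixture structure costs nothing, since we condition on the cluster of the exchanged sample. The corollary follows by taking $\beta$ large and $\pi_p$ uniform on a net.

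\subsection{Joint Minimization and Sampling}

Now take $M$ risks $\hR_n^{(m)}$ of the form \eqref{eq:risk}. Each has its own loss, labels, regularizer and constraint set, and all satisfy the assumptions with the same $\cK_p$. As in the proof in \cite{DSKLZ}, risks that use different features are covered by concatenating the features and padding the parameters with zeros.

Let $a=(\Theta^{(1)},\dots,\Theta^{(M_1)})$ collect the parameters to be minimized over. The others, $b=(\Theta^{(M_1+1)},\dots,\Theta^{(M)})$, are sampled independently from their Gibbs measures at inverse temperatures $\beta_m$. With $\pi$ the product of their priors, put
\[
A(a)=\sum_{m\le M_1}\hR_n^{(m)}(\Theta^{(m)};Z),\qquad
B(b)=\sum_{m>M_1}\beta_m\hR_n^{(m)}(\Theta^{(m)};Z),\qquad
\mathrm{d}P_Z\propto e^{-nB}\dd\pi.
\]
Let $h(a,b)$ be a statistic with the regularity required of $r$ in Assumption~\ref{a:loss}. (This is also needed in \cite{DSKLZ}, whose proof makes $sh$ part of the regularizer.) Define
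\[
\hR_{n,s}^\star(Z)=\min_a\Big\{A(a)-\frac1n\log\int e^{-nsh(a,b)}\dd P_Z(b)\Big\}.
\]

\begin{proposition}[Universality of the joint objective]\label{prop:joint}
Under Assumptions \ref{a:loss}--\ref{a:clt}, $\E|\hR_{n,s}^\star(X)-\hR_{n,s}^\star(G)|\to0$ for every $s\in\R$.
\end{proposition}

\begin{assump}[Differentiable limit]\label{a:diff}
For $s$ near $0$, $\E\hR_{n,s}^\star(G)$ has a finite limit $q(s)$, and $q'(0)$ exists.
\end{assump}

\begin{theorem}\label{thm:joint}
Let $\hat a$ be any measurable choice of minimizer of $A$, and set $\langle h\rangle_Z=\int h(\hat a,b)\dd P_Z(b)$. Under Assumptions \ref{a:loss}--\ref{a:diff}, both $\E\langle h\rangle_X$ and $\E\langle h\rangle_G$ converge to $q'(0)$.
\end{theorem}

\paragraph{Proof sketch ---}
At an integer inverse temperature $\gamma$, the soft minimum over $a$ is a free energy in $a$ and $\gamma$ copies of $b$, so Theorem~\ref{thm:free} applies to it. Jensen's inequality then places $\E\langle h\rangle_Z$ between two difference quotients of $s\mapsto\E\hR_{n,s}^\star(Z)$. Assumption 6 of \cite{DSKLZ}, on the choice of minimizer, is not used.

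\section{Conclusion}

Up to an error $O(1/N)$, the expected free energy depends on the law of a sample only through the joint law of its losses at $N$ fixed parameters. Gaussian mixture universality follows directly. Verifying Assumption~\ref{a:clt} for a given feature map, or Assumption~\ref{a:diff} for a given statistic, is a separate question. It is the subject of Theorems 5 and 6 of \cite{DSKLZ}, which we have not revisited.

\appendix

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Notation}

The letter $C$ denotes constants independent of $n$, $p$ and the prior. Intersecting $\cK_p$ with the ball of radius $R$ preserves all the hypotheses, so we assume that it lies in this ball. Let $\cT_p$ be the closed convex hull of $\cK_p\cup(-\cK_p)$.

If $\theta\in\cK_p$, then by (S) Assumption~\ref{a:conc} applies to $\theta/R$. Hence, within each cluster and for $z=x$ or $z=g$, the seminorm $\theta\mapsto\|\theta^\top z\|_{\psi_2}$ is at most $C$ on $\cK_p$, and therefore on $\cT_p$. By the triangle inequality over columns, for all fixed $d$ and $\lambda$,
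\begin{equation}\label{eq:mom}
\E\big[e^{\lambda\|\Theta^\top z\|}\,\big|\,c\big]\le C(d,\lambda)\qquad(\Theta\in\cT_p^d,\ c\in\cC).
\end{equation}

Call a risk \emph{admissible} if it has the form
\[
H(\Theta)=\frac1n\sum_{i=1}^nL_i(\Theta)+r(\Theta),\qquad L_i(\Theta)=L(\Theta^\top z_i,\varepsilon_i,c_i),\qquad\Theta\in\cS\subseteq\cK_p^d.
\]
Here $d$ and $L\ge0$ are fixed, $L$ is Lipschitz in its first two arguments, $\cS$ is compact, and $r$ is $C$-Lipschitz on $\cS$. The noise may have a fixed number of sub-Gaussian coordinates. The risk \eqref{eq:risk} is admissible with $d=2k$: append the columns of $\Theta_\star$ to $\Theta$, and set $L((u,u_\star),\varepsilon,c)=\ell(u,\eta(u_\star,\varepsilon,c))$. We prove Theorem~\ref{thm:free} and Corollary~\ref{cor:train} for all admissible risks.

\subsection{State of the art}

The proof in \cite{DSKLZ,MS} uses the path $\cos(t)X+\sin(t)G$, recentered in each cluster. It needs a differentiable loss and test function, and an integrable bound on the derivative in $t$. It then decouples one sample from the test function and from the Gibbs measure, and approximates the resulting ratio by polynomials. Finally it applies a CLT to unbounded functions, and uses the independence of position and velocity on a Gaussian path.

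We use no result from those papers. Besides basic facts on tightness and characteristic functions, we need the following.
\begin{enumerate}
\item[(F1)] The distance $d_{\rm BL}(P,Q)=\sup|\int\psi\dd P-\int\psi\dd Q|$, the supremum being over $1$-Lipschitz $\psi$ with $|\psi|\le1$, metrizes weak convergence on $\R^d$ \cite[Theorem 11.3.3]{Dud}.
\item[(F2)] (Efron--Stein.) If $F$ and $F_{-1},\dots,F_{-n}$ are square-integrable functions of $n$ independent variables, and $F_{-i}$ does not depend on the $i$-th, then $\operatorname{Var}F\le\sum_i\E(F-F_{-i})^2$ \cite[Theorem 3.1]{BLM}.
\item[(F3)] For $0<\epsilon\le1$, any subset of the unit ball of an $m$-dimensional normed space contains an $\epsilon$-net of itself with at most $(3/\epsilon)^m$ points. (Take a maximal $\epsilon$-separated subset and compare volumes.)
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:free}}

We first pass from one projection to several, by the Cram\'er--Wold argument.

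\begin{lemma}\label{lem:cw}
For every fixed $d$,
\[
\delta_p(d):=\max_{c\in\cC}\ \sup_{\Theta\in\cK_p^d}d_{\rm BL}\big(\operatorname{Law}(\Theta^\top x\mid c),\operatorname{Law}(\Theta^\top g\mid c)\big)\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Otherwise the distance stays bounded away from $0$ along a subsequence, for some $c$ and some $\Theta_p\in\cK_p^d$. By \eqref{eq:mom}, along a further subsequence the two laws converge weakly to limits $P$ and $Q$ with all exponential moments finite. Fix $t\in(0,\infty)^d$. By convexity, $\Theta_pt/\|t\|_1\in\cK_p$. Assumption~\ref{a:clt}, applied to $u\mapsto\cos(\|t\|_1u)$ and $u\mapsto\sin(\|t\|_1u)$, shows that the characteristic functions of $P$ and $Q$ agree at $t$. They are real-analytic on $\R^d$ and agree on an open set, so $P=Q$. This contradicts (F1).
\end{proof}

Since $\beta H$ is admissible whenever $H$ is, we may take $\beta=1$. Let
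\[
F=-\log\int e^{-nH}\dd\pi_p ,
\]
so that the free energy is $F/n$. It is square-integrable because $n\min r\le F\le\int nH\dd\pi_p$. We consider $F$ on any data set of independent samples, each drawn from one of the two mixtures.

\paragraph{Removing one sample.}
Delete the term $L_i$ from $nH$. Let $F_{-i}$ be the resulting value of $F$, and let $\nu$ be the resulting Gibbs probability measure, $\mathrm{d}\nu\propto e^{-(nH-L_i)}\dd\pi_p$. Neither depends on sample $i$, and
\begin{equation}\label{eq:cavity}
F-F_{-i}=-\log W,\qquad W=\int e^{-L_i}\dd\nu\in(0,1].
\end{equation}
Write $\E_i$ for the expectation over sample $i$ alone. We have $L_i(\Theta)\le C(1+\|\Theta^\top z_i\|+\|\varepsilon_i\|)$, so Jensen's inequality and \eqref{eq:mom} give
\begin{equation}\label{eq:inverse}
\E_i[1/W]\le\int\E_i\,e^{L_i(\Theta)}\dd\nu(\Theta)\le C.
\end{equation}

\paragraph{The variance.}
For $w\in(0,1]$ we have $(\log w)^2\le1/w$. By (F2), \eqref{eq:cavity} and \eqref{eq:inverse}, $\operatorname{Var}F\le Cn$.

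\paragraph{The mean.}
For $w\in(0,1]$ and $N\ge1$,
\begin{equation}\label{eq:series}
0\le-\log w-\sum_{j=1}^N\frac{(1-w)^j}{j}=\sum_{j>N}\frac{(1-w)^j}{j}\le\frac1{Nw}.
\end{equation}
By Fubini's theorem,
\[
\E_i(1-W)^j=\int\E_i\Big[\prod_{l=1}^j\big(1-e^{-L_i(\Theta_l)}\big)\Big]\dd\nu(\Theta_1)\cdots\mathrm{d}\nu(\Theta_j).
\]
Let $j\le N$. Given $(\varepsilon_i,c_i)$, the product is a function of at most $Nd$ projections of $z_i$ along vectors of $\cK_p$. Since $L\ge0$, this function takes values in $[0,1]$ and is $Cj$-Lipschitz.

Now switch sample $i$ from one mixture to the other, keeping the other samples fixed. This leaves $F_{-i}$ and $\nu$ unchanged, so it changes $\E_i(1-W)^j/j$ by at most $C\delta_p(Nd)$. By \eqref{eq:cavity}--\eqref{eq:series}, it changes $\E F$ by at most $CN\delta_p(Nd)+C/N$. Switching the $n$ samples in turn, and adding the two standard deviations, we obtain
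\begin{equation}\label{eq:bound}
\frac1n\,\E\big|F(X)-F(G)\big|\le C\Big(N\delta_p(Nd)+\frac1N+\frac1{\sqrt n}\Big),
\end{equation}
with $C$ independent of $N$. Let $n,p\to\infty$, using Lemma~\ref{lem:cw}, and then let $N\to\infty$. \qed

\subsection{Proof of Corollary \ref{cor:train}}

Let $\|\cdot\|_{\cT}$ be the norm on the span of $\cT_p^d$ whose unit ball is $\cT_p^d$. This space has dimension at most $pd$, and $\|\Theta\|\le R\sqrt d\,\|\Theta\|_{\cT}$. All nets are taken in this norm. Put
\[
D=\sup_{\Theta\in\cT_p^d}\frac1n\sum_{i=1}^n\|\Theta^\top z_i\|,
\]
so that $H$ is $C(1+D)$-Lipschitz for $\|\cdot\|_{\cT}$. The function inside the supremum is a seminorm, so its maximum over a $\frac12$-net of $\cT_p^d$ is at least $D/2$. Bounding a maximum by a sum, and using (F3), independence and \eqref{eq:mom}, we get
\[
e^{n\E D/2}\le\E e^{nD/2}\le6^{pd}C^n.
\]
Since $p/n$ is bounded, $\E D\le C$.

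For an integer $\gamma\ge1$, let $\pi^\gamma$ be uniform on a deterministic $\frac1\gamma$-net of $\cS$ with at most $(3\gamma)^{pd}$ points. Any function $J$ on $\cS$ that is $C(1+D)$-Lipschitz for $\|\cdot\|_{\cT}$ satisfies
\begin{equation}\label{eq:softmin}
0\le-\frac1{\gamma n}\log\int e^{-\gamma nJ}\dd\pi^\gamma-\min_{\cS}J\le\frac{C(1+D)}{\gamma}+\frac{pd\log(3\gamma)}{\gamma n}.
\end{equation}
For the upper bound, keep only the net point nearest to a minimizer. The right side has expectation at most $C\log(3\gamma)/\gamma$, with $C$ independent of $\gamma$. Take $J=H$, and apply Theorem~\ref{thm:free} with $\beta=\gamma$ and prior $\pi^\gamma$:
\[
\limsup_{n,p\to\infty}\E\big|\hR_n^\star(X)-\hR_n^\star(G)\big|\le\frac{C\log(3\gamma)}{\gamma}.
\]
Let $\gamma\to\infty$. \qed

\subsection{Proof of Proposition \ref{prop:joint}}

Put $H_s(a,b)=A(a)+B(b)+sh(a,b)$ and $J(a)=-\frac1n\log\int e^{-nH_s(a,b)}\dd\pi(b)$. Then
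\[
\hR_{n,s}^\star=\min_aJ(a)+\frac1n\log\int e^{-nB}\dd\pi.
\]
The risk $B$ is admissible, so Theorem~\ref{thm:free} applies to the last term. The functions $H_s(\cdot,b)$ are $C(1+D)$-Lipschitz uniformly in $b$. Hence so is $J$, and \eqref{eq:softmin} holds for it. Because $\gamma$ is an integer,
\[
\int e^{-\gamma nJ}\dd\pi^\gamma=\int\exp\Big(-n\sum_{j=1}^\gamma H_s(a,b_j)\Big)\dd\pi^\gamma(a)\dd\pi(b_1)\cdots\mathrm{d}\pi(b_\gamma).
\]
For fixed $\gamma$, the sum is an admissible risk in $(a,b_1,\dots,b_\gamma)$. By Theorem~\ref{thm:free}, the soft minima in \eqref{eq:softmin} for $X$ and for $G$ therefore differ by $o(1)$ in $L^1$. Let $\gamma\to\infty$ as before. \qed

\subsection{Proof of Theorem \ref{thm:joint}}

Let $q_n^Z(s)=\E\hR_{n,s}^\star(Z)$. Evaluating the objective at $\hat a$ and applying Jensen's inequality gives $\hR_{n,s}^\star(Z)\le\hR_{n,0}^\star(Z)+s\langle h\rangle_Z$ for all real $s$. Thus, for $s>0$,
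\[
\frac{q_n^Z(s)-q_n^Z(0)}{s}\le\E\langle h\rangle_Z\le\frac{q_n^Z(0)-q_n^Z(-s)}{s}.
\]
By Assumption~\ref{a:diff} and Proposition~\ref{prop:joint}, $q_n^Z\to q$ near $0$ for both $Z=X$ and $Z=G$. Let $n,p\to\infty$ and then $s\downarrow0$. \qed

\section{Assumptions on the constraint set and the normalization}\label{app:examples}

This appendix is not used in the proofs. It shows that the conventions (S) and \eqref{eq:free} cannot be dropped. Each example has one centered cluster, uses $\eta(u,\varepsilon,c)=u_1$, and satisfies Assumptions \ref{a:loss}--\ref{a:clt}. The set $\cS_p$ has at most two points and carries the uniform prior. The free energy is then within $\log2/(\beta n)$ of the training error, so the two fail to be universal together.

\paragraph{Convexity.}
Let $x=\xi e_1+\sigma\xi e_2$, where $\xi$ is standard Gaussian and $\sigma$ is an independent uniform sign. Then $g=\xi e_1+\xi'e_2$, with $\xi'$ an independent copy of $\xi$, and the CLT is exact on $\cK_p=\{0,e_1,e_2\}$. Take $\cS_p=\{e_1,e_2\}$, $\Theta_\star=e_1$, $\ell(u,y)=\big||u|-|y|\big|$ and $r(\theta)=|\theta_1|$. The training error is $0$ for $X$. For $G$ it tends to $\min\big(1,\E\big||\xi|-|\xi'|\big|\big)>0$.

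\paragraph{Bounded radius.}
Work in $\R^3\subset\R^p$. Write a $\cN(0,p^2I_3)$ vector as $\tau\omega$, with $\tau>0$ and $\omega$ uniform on the unit sphere. Independently of $\omega$, round $\tau$ at random to $\tilde\tau\in\{\lfloor\tau\rfloor,\lfloor\tau\rfloor+1\}$ so that $\E[\tilde\tau^2\mid\tau]=\tau^2$. The vector $x=\tilde\tau\omega/p$ is uniformly sub-Gaussian, and its Gaussian equivalent is $g=\tau\omega/p$. Let $\cK_p$ be the ball of radius $p$ in $\R^3$, and take
\[
\cS_p=\{p[e_1,e_2,e_3]\},\qquad\ell(u,y)=\operatorname{dist}(\|u\|,\mathbb Z),\qquad r=0.
\]
The training error is $0$ for $X$ and tends to $1/4$ for $G$.

It remains to check Assumption~\ref{a:clt}. Let $\varphi$ be $1$-Lipschitz and $\theta\in\cK_p$, so that $\psi(u)=\varphi(\|\theta\|u/p)$ is $1$-Lipschitz. A coordinate of $\omega$ is uniform on $[-1,1]$, so
\[
v(t):=\E\varphi(t\,\theta^\top\omega/p)=\frac1{2t}\int_{-t}^t\psi(u)\dd u.
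\]
We have $|v'|\le\frac12$ and $|(tv)''|\le1$, hence $|v''(t)|\le2/t$ almost everywhere. The increment $\Delta=\tilde\tau-\tau$ satisfies $|\Delta|\le1$ and $|\E[\Delta\mid\tau]|=\E[\Delta^2\mid\tau]/(2\tau)\le1/(2\tau)$. It follows that $|\E[v(\tilde\tau)-v(\tau)\mid\tau]|\le3/\tau$, by Taylor's formula if $\tau\ge2$ and by the bound on $v'$ otherwise. The error in Assumption~\ref{a:clt} is thus at most $\E[3/\tau]=O(1/p)$.

\paragraph{The origin.}
Rescale the last example: take $x=\tilde\tau\omega/2$ and $\cS_p=\{2[e_1,e_2,e_3]\}$, and let $\cK_p$ be the convex hull of $2e_1,2e_2,2e_3$. This set is bounded and misses the unit ball, so the bounds on projections in Assumption~\ref{a:conc} are vacuous. The CLT and the two training errors are as before.

\paragraph{The logarithm.}
Let $x=\sigma e_1/n$, $\cK_p=[0,1]e_1$, $\cS_p=\{e_1\}$, $\ell(u,y)=|u|$, $r=0$ and $\beta=1$. Condition (S) holds, and so does the CLT, since all projections tend to $0$ in $L^1$. Yet the integral $\int e^{-n\hR_n}\dd\pi_p$ equals $e^{-1}$ for $X$ and tends to $e^{-\sqrt{2/\pi}}$ for $G$. The partition function itself is therefore not universal.

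\end{document}
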